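\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\PP}{\mathbf{\Phi}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Kh}{\widehat{\mathbf K}}
\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\hinf}{\mathcal{H}_\infty}
\newcommand{\htwo}{\mathcal{H}_2}
\newcommand{\lone}{\mathcal{L}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf Short Proofs for Safely Learning the Constrained Linear Quadratic Regulator}
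\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sub-optimality theorem of Dean, Tu, Matni, and Recht for the constrained linear quadratic regulator with unknown dynamics. The tightened constraints describe a sublevel set of a single Lipschitz function of the disturbance, so feasibility and safety follow from the same triangle inequality. We also prove their estimation rate with one Chernoff bound and one net, which makes the end-to-end guarantee self-contained. The original argument uses a norm inequality that, read literally, is off by a factor of two. We obtain the stated constants whenever that inequality holds, show that the theorem can fail when it does not, and give the corrected statement for that case.
\end{abstract}

\section{Introduction}

A controller designed from data must respect state and input constraints on a system that differs from its design model. Dean, Tu, Matni, and Recht~\cite{dean2019safely} proposed a robust synthesis problem for this purpose in the setting of the constrained Linear Quadratic Regulator (LQR). Their main result, Theorem~3.1 of~\cite{dean2019safely}, bounds the excess cost of the resulting controller in terms of the model error. Together with a safety theorem and an estimation rate, it gives an end-to-end sample complexity bound.

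Most of the original proof goes into showing that a comparison controller remains feasible on the estimated model. That step expands a perturbed impulse response, uses two lemmas on block Toeplitz matrices, and estimates the three terms of each constraint separately. Safety is proved by a separate calculation.

In this paper, we do not estimate the constraint functions at all. They say that the closed loop is safe for every disturbance $\tf v$ with $(1-\tau)g(\tf v)\le r$, where $g$ is a constant $r$ plus the distance to the nominal disturbance set. Changing the model changes the disturbance that explains a given trajectory, and the triangle inequality controls the effect on $g$. The outcome is one lemma, which says that a change of model uses up one unit of robustness margin. Going from margin two to margin one is feasibility, and going from one to zero is safety. We also give a direct proof of the estimation rate, which in~\cite{dean2019safely} rests on a small-ball estimate, a reduction from~\cite{dean2018regret}, and the general theorem of~\cite{simchowitz2018}.

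One correction is unavoidable. Inequality~(2.4) of~\cite{dean2019safely} bounds the model mismatch by the $\lone$ norm of a two-block column. It is valid if that norm means the sum of the norms of the blocks, or if the error radii bound the two model errors jointly. Otherwise it can miss a factor of two, and the sub-optimality theorem is then false as printed (Appendix~\ref{sec:example}). Our proof covers every case. It gives the original statement, with its original constants, when the inequality holds, and it gives the same cost bound against a slightly more constrained comparison controller when it does not. The end-to-end bound is unaffected.

Several ingredients come from earlier work. The plan of running a controller for the true system on the estimate, and then transferring the cost back, is that of Dean et al.~\cite{dean2017sample,dean2019safely}. The formula for the perturbed response is due to Matni et al.~\cite{matni2017}. Support functions and enlarged disturbance sets are standard in robust predictive control~\cite{mayne2005,goulart2006}, and~\cite{dean2019safely} already interprets its tightening through an enlarged noise process. Doubling an uncertainty radius to move its center is also a familiar device; see~\cite{martin2026} for a recent use. Matni and Sarma~\cite{matni2019} and Chen et al.~\cite{chen2019} give related $\lone$ robust performance conditions, and the synthesis problem in the latter includes the factor of two. Furieri et al.~\cite{furieri2021} extend the analysis of~\cite{dean2019safely} to finite-horizon output feedback. Our contribution on the control side is the function $g$, which puts the constraint tightening in a form that composes under changes of model.

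On the statistical side, the usual analyses bound the smallest eigenvalue of the Gram matrix and a self-normalized martingale separately~\cite{simchowitz2018,ziemann2023}. We instead bound one offset process, in the spirit of Liang et al.~\cite{liang2015} and Ziemann and Tu~\cite{ziemann2022}. The closest precedent is the Chernoff argument for scalar Gaussian systems in Appendix~C of Simchowitz et al.~\cite{simchowitz2018}, which we carry over to the operator norm. Negative exponential moments are also used for lower tails in~\cite{ziemann2022,ziemann2022note}.

Throughout, the true system is
\[
x_{k+1}=A_\star x_k+B_\star u_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^d,
\]
with $x_0$ fixed. For an estimate $(\Ah,\Bh)$, put $\Delta_A=A_\star-\Ah$, $\Delta_B=B_\star-\Bh$, and $\Delta=[\Delta_A~~\Delta_B]$. We are given radii $\eps_{A,p}\ge\|\Delta_A\|_p$ and $\eps_{B,p}\ge\|\Delta_B\|_p$ in the $\ell_p\to\ell_p$ operator norms, for $p\in\{2,\infty\}$.

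\subsection{System Level Synthesis}

A \emph{response} on a model $(A,B)$ is a stable, strictly proper, rational transfer matrix $\PP$ such that
\begin{equation}\label{eq:affine}
\begin{bmatrix}zI-A&-B\end{bmatrix}\PP=I,\qquad
\PP=\begin{bmatrix}\PP_x\\ \PP_u\end{bmatrix}=\sum_{t\ge1}\Phi(t)z^{-t}.
\end{equation}
By Theorem~1 of Wang et al.~\cite{wang2019}, the responses are exactly the closed-loop maps from disturbance to state and input achieved by internally stabilizing linear controllers, and $\tf K=\PP_u\PP_x^{-1}$ achieves $\PP$. Disturbance signals are indexed from $-1$, with that entry holding the initial state. Thus $\tf v=(v_{-1},v_0,\dots)$ produces the trajectory
\[
\begin{bmatrix}x_k\\u_k\end{bmatrix}=(\PP\tf v)_k=\sum_{t=1}^{k+1}\Phi(t)v_{k-t}.
\]

\subsection{Notation}\label{sec:notation}

We write $\Phi[k:1]=[\Phi(k)~\cdots~\Phi(1)]$, and $\RHinf$ for the stable proper rational matrices. The $\hinf$ and $\lone$ norms are induced by the $\ell_2$ and $\ell_\infty$ norms on signals, and $\|\PP\|_{\htwo}^2=\sum_t\|\Phi(t)\|_F^2$. All three are finite on $\RHinf$, and $\|\tf M\tf N\|_{\htwo}\le\|\tf M\|_{\htwo}\|\tf N\|_{\hinf}$. The sensitivity of a response to model error is measured by
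\[
\alpha(\PP)=\sqrt2\left\|\begin{bmatrix}\eps_{A,2}\PP_x\\ \eps_{B,2}\PP_u\end{bmatrix}\right\|_{\hinf},\qquad
\beta(\PP)=\left\|\begin{bmatrix}\eps_{A,\infty}\PP_x\\ \eps_{B,\infty}\PP_u\end{bmatrix}\right\|_{\lone}.
\]
We fix a constant $\kappa>0$ such that, for all stable $\PP$,
\begin{equation}\label{eq:mismatch}
\|\Delta\PP\|_{\hinf}\le\alpha(\PP),\qquad \|\Delta\PP\|_{\lone}\le\kappa\,\beta(\PP).
\end{equation}
Since $\|\Delta_Ax+\Delta_Bu\|_p\le\eps_{A,p}\|x\|_p+\eps_{B,p}\|u\|_p$, the first inequality always holds, and the second always holds with $\kappa=2$. Inequality~(2.4) of~\cite{dean2019safely} is~\eqref{eq:mismatch} with $\kappa=1$. This value is valid in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta(\PP)$ is read as $\eps_{A,\infty}\|\PP_x\|_{\lone}+\eps_{B,\infty}\|\PP_u\|_{\lone}$;
\item[(b)] $\eps_{A,\infty}=\eps_{B,\infty}\ge\|\Delta\|_\infty$;
\item[(c)] $\eps_{A,\infty}\ge2\|\Delta_A\|_\infty$ and $\eps_{B,\infty}\ge2\|\Delta_B\|_\infty$.
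\end{enumerate}
Sections~\ref{sec:control} and~\ref{sec:subopt} apply to both readings of $\beta$, since they use only its subadditivity and the bound $\beta(\PP\tf D)\le\beta(\PP)\|\tf D\|_{\lone}$.

\subsection{Optimal Control Problem}

The cost of a controller $\tf K$ with response $\PP$ on $(A,B)$ is
\[
J(A,B,\tf K)=J(\PP):=\|\diag(Q^{1/2},R^{1/2})\,\PP\|_{\htwo},
\]
the square root of the average LQR cost per unit noise variance. We collect the polytopic constraints in $F=\diag(F_x,F_u)$, with rows $F_j^\top$, and $b=(b_x,b_u)$. A trajectory is \emph{admissible} if $F_xx_k\le b_x$ and $F_uu_k\le b_u$ for all $k\ge1$.\footnote{This is the range of $k$ in the synthesis problems of~\cite{dean2019safely}. Including $k=0$ throughout changes nothing below.} The nominal disturbance set is
\[
\mathcal W=\{\tf w: w_{-1}=x_0,\ \|w_k\|_\infty\le\sigma_w\text{ for }k\ge0\},\qquad \sigma_w>0.
\]
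The baseline $\PP^\star$ minimizes $J$ among the responses on the true system for which $\PP\tf w$ is admissible for every $\tf w\in\mathcal W$. Its controller is $\tf K_\star$ and its cost is $J_\star>0$. As in~\cite{dean2019safely}, results about minimizers are understood to apply when the minima are attained.

\section{Constraint-Satisfying Control}\label{sec:control}

We first express the tightened constraints as a condition on disturbances, and then follow that condition through a change of model.

\subsection{A Disturbance Level Approach}

Let $r=\max(\sigma_w,\|x_0\|_\infty)$. For $0\le\tau\le1$, the tightened constraint functions of~\cite{dean2019safely} are
\[
G^\tau(\PP;k)_j=F_j^\top\Phi(k+1)x_0+\sigma_w\|F_j^\top\Phi[k:1]\|_1+\frac{\tau r}{1-\tau}\|F_j^\top\Phi[k+1:1]\|_1,
\]
where $\|\cdot\|_1$ is the vector $\ell_1$ norm and $\infty\cdot0=0$ at $\tau=1$. They are nondecreasing in $\tau$. For a bounded signal $\tf v$, define
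\[
g(\tf v)=r+\dist(\tf v,\mathcal W),
\]
with distance measured in $\ell_\infty$. Because $\mathcal W$ lies in the ball of radius $r$,
\begin{equation}\label{eq:g}
\|\tf v\|_\infty\le g(\tf v),\qquad g(\tf v)\le g(\tf v')+\|\tf v-\tf v'\|_\infty .
\end{equation}

\begin{proposition}\label{prop:support}
We have $G^\tau(\PP;k)\le b$ for all $k\ge1$ if and only if $\PP\tf v$ is admissible for every bounded $\tf v$ with $(1-\tau)g(\tf v)\le r$.
\end{proposition}

\begin{proof}
The condition on $\tf v$ reads $\dist(\tf v,\mathcal W)\le\ell$, where $\ell=\tau r/(1-\tau)$. It describes the box $\|v_{-1}-x_0\|_\infty\le\ell$, $\|v_k\|_\infty\le\sigma_w+\ell$ for $k\ge0$. The supremum of the linear function $F_j^\top(\PP\tf v)_k$ over this box is $G^\tau(\PP;k)_j$.
\end{proof}

\subsection{Robust Control}

The robust synthesis problem of~\cite{dean2019safely} is the following minimization over $0\le\gamma<1$, $0\le\tau\le1$, and responses $\PP$ on $(\Ah,\Bh)$:
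\begin{equation}\label{eq:robust}
\min~\frac{J(\PP)}{1-\gamma}\quad\text{s.t.}\quad\alpha(\PP)\le\gamma,\quad\beta(\PP)\le\tau,\quad G^\tau(\PP;k)\le b\ \ \forall k\ge1 .
\end{equation}
We place it in a family indexed by a margin $s\ge0$. Set
\[
J_s(\PP)=\frac{J(\PP)}{1-s\alpha(\PP)}\quad\text{if }s\alpha(\PP)<1,\qquad J_s(\PP)=\infty\quad\text{otherwise}.
\]
Call $\PP$ \emph{$s$-safe} if $s\beta(\PP)\le1$ and $\PP\tf v$ is admissible for every bounded $\tf v$ with
\[
(1-s\beta(\PP))\,g(\tf v)\le r .
\]
At $s=0$ these are the ordinary cost and ordinary safety on $\mathcal W$. The best choice in~\eqref{eq:robust} is $\gamma=\alpha(\PP)$ and $\tau=\beta(\PP)$. So, by Proposition~\ref{prop:support}, problem~\eqref{eq:robust} minimizes $J_1$ over the $1$-safe responses on the estimate with $J_1<\infty$.

\begin{lemma}\label{lem:transfer}
Let $\tf K$ have response $\PP$ on one of the models $(A_\star,B_\star)$ and $(\Ah,\Bh)$, with $\alpha(\PP)<1$. Then $\tf K$ stabilizes the other model, and its response $\PP'$ there satisfies, for every $s\ge0$:
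\begin{enumerate}
\item[(i)] $J_s(\PP')\le J_{s+1}(\PP)$;
\item[(ii)] if $\PP$ is $(s+\kappa)$-safe, then $\PP'$ is $s$-safe.
\end{enumerate}
\end{lemma}

\begin{proof}
On the other model, the left side of~\eqref{eq:affine} equals $I+\tf D$ with $\tf D=\pm\Delta\PP$. Since $\|\tf D\|_{\hinf}<1$, the rational matrix $(I+\tf D)^{-1}$ has no poles in $1\le|z|\le\infty$. Hence $\PP'=\PP(I+\tf D)^{-1}$ is a response on that model, with the same controller. Write $\alpha,\beta,J$ for the values at $\PP$ and $\alpha',\beta',J'$ for those at $\PP'$. Taking norms in $\PP'=\PP-\PP'\tf D$ and using~\eqref{eq:mismatch},
\[
(1-\alpha)J'\le J,\qquad(1-\alpha)\alpha'\le\alpha,\qquad(1-\kappa\beta)\beta'\le\beta .
\]
The last two inequalities give
\begin{equation}\label{eq:compose}
1-(s+1)\alpha\le(1-s\alpha')(1-\alpha),\qquad 1-(s+\kappa)\beta\le(1-s\beta')(1-\kappa\beta).
\end{equation}
Part (i) follows from the first of these and $(1-\alpha)J'\le J$.

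In (ii) we have $(s+\kappa)\beta\le1$, so~\eqref{eq:compose} gives $s\beta'\le1$ (if $\kappa\beta=1$, then $s=0$). Let $\tf v'$ be bounded with $(1-s\beta')g(\tf v')\le r$, and put $\tf v=(I+\tf D)^{-1}\tf v'$. By~\eqref{eq:g} and~\eqref{eq:mismatch},
\[
g(\tf v)\le g(\tf v')+\|\tf D\tf v\|_\infty\le g(\tf v')+\kappa\beta\,g(\tf v).
\]
Therefore
\[
(1-(s+\kappa)\beta)\,g(\tf v)\le(1-s\beta')(1-\kappa\beta)\,g(\tf v)\le(1-s\beta')\,g(\tf v')\le r,
\]
and $\PP'\tf v'=\PP\tf v$ is admissible.
\end{proof}

The case $s=0$ is the safety guarantee, Theorem~2.2 of~\cite{dean2019safely}.

\begin{theorem}\label{thm:safety}
If $\kappa=1$, the controller of any feasible point of~\eqref{eq:robust} stabilizes the true system and produces an admissible trajectory for every $\tf w\in\mathcal W$.
\end{theorem}

\begin{proof}
Its response on the estimate is $1$-safe and has $\alpha<1$. By Lemma~\ref{lem:transfer}, it has a $0$-safe response on the true system.
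\end{proof}

\section{Suboptimality Guarantees}\label{sec:subopt}

What does the safety margin cost? The answer in~\cite{dean2019safely} is stated in terms of $\zeta_2=\alpha(\PP^\star)/\sqrt2$, $\zeta_\infty=\beta(\PP^\star)$, and the doubly robust constraint functions
\[
\bar G^\zeta(\PP;k)_j=F_j^\top\Phi(k+1)x_0+\frac{\sigma_w}{1-\zeta_\infty}\|F_j^\top\Phi[k:1]\|_1+\frac{2\zeta_\infty r}{1-2\zeta_\infty}\|F_j^\top\Phi[k+1:1]\|_1 .
\]
Let $\PP^c$, with controller $\tf K_c$, solve the following problem over responses on the true system:
\begin{equation}\label{eq:doubly}
\min~J(\PP)\quad\text{s.t.}\quad\alpha(\PP)\le\sqrt2\zeta_2,\quad\beta(\PP)\le\zeta_\infty,\quad\bar G^\zeta(\PP;k)\le b\ \ \forall k\ge1 .
\end{equation}
The robustness cost gap $M_\zeta$ is defined by $J(\PP^c)=(1+M_\zeta)J_\star$.

\begin{theorem}\label{thm:main}
Let $\kappa=1$. If~\eqref{eq:doubly} is feasible, $\zeta_2\le\frac1{4\sqrt2}$, and $\zeta_\infty\le\frac12$, then~\eqref{eq:robust} is feasible, and the controller $\Kh$ of any minimizer satisfies
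\begin{equation}\label{eq:main}
\frac{J(A_\star,B_\star,\Kh)-J_\star}{J_\star}\le4\sqrt2\,(1+M_\zeta)\big(\eps_{A,2}+\eps_{B,2}\|\tf K_\star\|_{\hinf}\big)\|\PP_x^\star\|_{\hinf}+M_\zeta .
\end{equation}
For arbitrary $\kappa$, the same statement holds with $\zeta_\infty\le\frac1{1+\kappa}$ in place of $\zeta_\infty\le\frac12$, and with $G^{(1+\kappa)\zeta_\infty}$ in place of $\bar G^\zeta$ in~\eqref{eq:doubly}.
\end{theorem}

The first statement is Theorem~3.1 of~\cite{dean2019safely}. At $\kappa=1$ the second is stronger, since it drops the inflation of $\sigma_w$ in $\bar G^\zeta$ and so can only decrease $M_\zeta$. At $\kappa=2$ it applies to the synthesis problem exactly as printed, with no further condition on the radii.

\begin{proof}
Since $\bar G^\zeta\ge G^{2\zeta_\infty}$, in both statements $G^{(1+\kappa)\zeta_\infty}(\PP^c;k)\le b$. As $\beta(\PP^c)\le\zeta_\infty$, Proposition~\ref{prop:support} shows that $\PP^c$ is $(1+\kappa)$-safe. Also $\alpha(\PP^c)\le\frac14$. By Lemma~\ref{lem:transfer} with $s=1$, the response $\widetilde\PP$ of $\tf K_c$ on the estimate is $1$-safe and has $J_1(\widetilde\PP)\le J_2(\PP^c)<\infty$. Thus $\widetilde\PP$ is feasible for~\eqref{eq:robust}. For a minimizer $\widehat\PP$, part (i) of the lemma with $s=0$ gives
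\[
J(A_\star,B_\star,\Kh)\le J_1(\widehat\PP)\le J_1(\widetilde\PP)\le J_2(\PP^c)\le\frac{(1+M_\zeta)J_\star}{1-2\sqrt2\zeta_2}.
\]
This implies~\eqref{eq:main}, because $\frac1{1-x}\le1+2x$ on $[0,\frac12]$, and because $\PP_u^\star=\tf K_\star\PP_x^\star$ gives $\zeta_2\le(\eps_{A,2}+\eps_{B,2}\|\tf K_\star\|_{\hinf})\|\PP_x^\star\|_{\hinf}$.
\end{proof}

\section{Learning with Control}\label{sec:learning}

It remains to obtain the radii from data. Run $\tf u=\tf K\tf x+\boldsymbol\eta$, where $\tf K$ stabilizes the true system, and let $(\Ah,\Bh)$ be any minimizer of
\[
\sum_{k=0}^{T-1}\|Ax_k+Bu_k-x_{k+1}\|_2^2 .
\]
The coordinates of all the $w_k$ and $\eta_k$ are independent, have mean zero, and are bounded in absolute value by $\sigma_w$ and $\sigma_\eta$ respectively, where $0<\sigma_\eta\le\sigma_w$. Their variances are at least $\nu\sigma_w^2$ and $\nu\sigma_\eta^2$ for a fixed $\nu\in(0,1]$; uniform noise has $\nu=1/3$. Constants hidden by $\lesssim$ and $\gtrsim$ depend only on $\nu$. The response of $\tf K$ on the true system satisfies $\|\Phi_x(t)\|_2\le C_x\rho^t$ and $\|\Phi_u(t)\|_2\le C_u\rho^t$ for $t\ge1$, with $0<\rho<1$ and $C_u\ge1$.\footnote{The lower bounds on the variances and on $C_u$ are not written in~\cite{dean2019safely}, but some such conditions are needed. Without them one could take $\boldsymbol\eta=0$ and $\tf K=0$ on a stable system, so that $B_\star$ is not identifiable, or take $\tf K=0$ and let $C_u\to0$.}

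\begin{theorem}\label{thm:estimation}
Let $\delta\in(0,1)$ and $C_K^2=nC_x^2+dC_u^2$, and define
\[
\Gamma=dC_u^2+\frac{\sigma_w^2}{\sigma_\eta^2}\,\frac{\rho^2C_u^2C_K^2}{1-\rho^2}\left(1+\|B_\star\|_2^2+\frac{\|x_0\|_2^2}{\sigma_w^2T}\right),\qquad T_0=(n+d)\log\frac\Gamma\delta .
\]
There is a constant $C_0$, depending only on $\nu$, such that if $T\gtrsim T_0$, then with probability at least $1-\delta$,
\[
\max\{\|\Delta_A\|_2,\|\Delta_B\|_2\}\le\|\Delta\|_2\le\eps_T:=C_0\,\frac{\sigma_wC_u}{\sigma_\eta}\sqrt{\frac{T_0}T}.
\]
\end{theorem}

This gives Theorem~4.1 of~\cite{dean2019safely}: the threshold $T_0$ is the same, and the argument of the logarithm in their error bound is at least $\sqrt{\Gamma/\delta}$. The proof is in Appendix~\ref{sec:learning_proof}.

Now run~\eqref{eq:robust}, with the ordinary $\lone$ norm, using $\eps_{A,2}=\eps_{B,2}=\eps_T$ and $\eps_{A,\infty}=\eps_{B,\infty}=\sqrt{n+d}\,\eps_T$. As in~\cite{dean2019safely}, let $M_T$ be the value of $M_\zeta$ for these radii. We recover their Corollary~4.2, with the logarithmic factor written out.

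\begin{coro}\label{coro:end}
Suppose that~\eqref{eq:doubly} is feasible for these radii, so that $M_T$ is finite, and that
\[
T\gtrsim T_0\,\frac{\sigma_w^2C_u^2}{\sigma_\eta^2}\max\Big\{(n+d)(1+\|\tf K_\star\|_{\lone})^2\|\PP_x^\star\|_{\lone}^2,\ (1+\|\tf K_\star\|_{\hinf})^2\|\PP_x^\star\|_{\hinf}^2\Big\}.
\]
With probability at least $1-\delta$, the controller $\Kh$ is stabilizing and safe on the true system, and
\[
\frac{J(A_\star,B_\star,\Kh)-J_\star}{J_\star}\le4\sqrt2\,\eps_T(1+M_T)(1+\|\tf K_\star\|_{\hinf})\|\PP_x^\star\|_{\hinf}+M_T .
\]
\end{coro}

\begin{proof}
Since $\Phi_x^\star(1)=I$, the condition on $T$ implies $T\gtrsim T_0$. With a large enough constant, it also gives
\begin{align*}
\zeta_2&\le\eps_T(1+\|\tf K_\star\|_{\hinf})\|\PP_x^\star\|_{\hinf}\le\tfrac1{4\sqrt2},\\
\zeta_\infty&\le\sqrt{n+d}\,\eps_T(1+\|\tf K_\star\|_{\lone})\|\PP_x^\star\|_{\lone}\le\tfrac12 .
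\end{align*}
On the event of Theorem~\ref{thm:estimation}, $\|\Delta\|_\infty\le\sqrt{n+d}\,\|\Delta\|_2\le\sqrt{n+d}\,\eps_T$. So the radii are valid, and case (b) of Section~\ref{sec:notation} gives $\kappa=1$. Apply Theorems~\ref{thm:safety} and~\ref{thm:main}.
\end{proof}

\section{Discussion}

Nominal, robust, and doubly robust control correspond to the margins $0$, $1$, and $2$ in a single family, and Lemma~\ref{lem:transfer} moves between them. The lemma never uses the shape of the constraints. Polytopes enter only in Proposition~\ref{prop:support}, where they give $s$-safety a closed form, so the same comparison applies to any set of admissible trajectories.

We have not treated the finite impulse response variant in the appendix of~\cite{dean2019safely}. As in that paper, we also leave open how fast $M_\zeta$ decays with the model error.

\appendix

\section{Necessity of the Norm Correction}\label{sec:example}

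This section is not used in the proofs of the other results. It shows that the condition $\kappa=1$ cannot be removed from the first statement of Theorem~\ref{thm:main}.

\begin{proposition}
Let $\beta$ be defined by the ordinary $\lone$ norm, and let the radii equal the norms of $\Delta_A$ and $\Delta_B$. There is an instance with $Q,R\succ0$, $\zeta_2\le\frac1{4\sqrt2}$, $\zeta_\infty\le\frac12$, and $M_\zeta=0$ in which~\eqref{eq:robust} is feasible, but the controller of every feasible point violates~\eqref{eq:main}.
\end{proposition}

\begin{proof}
Take $n=1$, $d=2$, $x_0=0$, $\sigma_w=1$, and, for large $N$,
\[
A_\star=1,\quad B_\star=[1~~1],\quad\Ah=\tfrac{11}{10},\quad\Bh=[\tfrac9{10}~~1],\quad Q=1,\quad R=\diag(1/N,N).
\]
All four radii equal $\frac1{10}$. The only constraint is that the first input is at most $\frac{11}8$ in absolute value. Write $\PP_1,\PP_2$ for the two entries of $\PP_u$.

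With $\theta=N+1/N$, the unconstrained Riccati equation is $P=1+P/(1+P\theta)$. The optimal gain is $-P(N,1/N)^\top/(1+P\theta)$, the closed-loop pole is $1/(1+P\theta)$, and the cost is $\sqrt P$. As $N\to\infty$, we have $P\to1$, and the optimal response tends to $z^{-1}(1,-1,0)^\top$ in $\lone$ and $\hinf$. For large $N$ it satisfies the constraint, so it is $\PP^\star$. Moreover,
\[
\zeta_2\to\tfrac{\sqrt2}{10}<\tfrac1{4\sqrt2},\qquad\zeta_\infty\to\tfrac1{10},\qquad\sup_{j,k}\bar G^\zeta(\PP^\star;k)_j\to\tfrac{10}9+\tfrac14<\tfrac{11}8 .
\]
Hence $M_\zeta=0$ for large $N$, and~\eqref{eq:main} would give $J(A_\star,B_\star,\Kh)<3$.

Problem~\eqref{eq:robust} is feasible: take the static gain $(0,-\frac{11}{10})^\top$ and $\gamma=\tau=\frac14$. Now consider any feasible point, and let $p=\|\PP_1\|_{\lone}$. Letting $k\to\infty$ in the constraint gives $p\le\frac{11}8(1-\tau)$. Since $\tau\ge p/10$, we get $p\le\frac{110}{91}$. Evaluating~\eqref{eq:affine} for the estimate at $z=\frac{11}{10}$ yields
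\[
|\PP_2(\tfrac{11}{10})|\ge1-\tfrac9{10}|\PP_1(\tfrac{11}{10})|\ge1-\tfrac9{10}\cdot\tfrac{10}{11}\,p\ge\tfrac1{91}.
\]
By Cauchy--Schwarz, $\|\PP_2\|_{\htwo}\ge\sqrt{0.21}/91>1/200$. As in Lemma~\ref{lem:transfer}, the response $\PP'$ on the true system satisfies $\PP=\PP'(1+\tf D)$ with $\|\tf D\|_{\hinf}<1$. So $\|\PP_2'\|_{\htwo}\ge1/400$, and the true cost is at least $\sqrt N/400$, which exceeds $3$ for large $N$.
\end{proof}

Theorem~\ref{thm:safety} needs the same correction. Take $\Ah=\Bh=1$, $A_\star=\frac{11}{10}$, $B_\star=\frac9{10}$, $x_0=0$, $\sigma_w=1$, and the constraint $|x_k|\le\frac{10}9$. With all radii equal to $\frac1{10}$, the gain $-1$ is feasible for $\gamma=\frac15$ and $\tau=\frac1{10}$. On the true system, $w_0=w_1=1$ gives $x_2=\frac65>\frac{10}9$.

\section{Learning Results}\label{sec:learning_proof}

We use two textbook facts. By Hoeffding's lemma, $\E e^{t\xi}\le e^{t^2/2}$ for a mean-zero random variable $\xi\in[-1,1]$. For $0<h\le1$, the unit sphere of $\R^m$ contains an $h$-net with at most $(3/h)^m$ points. The effect of the excitation is captured by the following bound.

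\begin{lemma}\label{lem:laplace}
Let $\xi$ have independent mean-zero coordinates in $[-1,1]$ with variances at least $\nu$. Let $Y=m+c^\top\xi$, where $m\in\R$ and $\|c\|_2\ge1$. If $\lambda^2\le\nu/2$, then $\E e^{-\lambda^2Y^2/2}\le e^{-\nu\lambda^2/8}$.
\end{lemma}

\begin{proof}
The variable $U=c^\top\xi/\|c\|_2$ has $\nu\le\E U^2\le1$ and, by expanding the fourth power, $\E U^4\le3$. Let $(Y',U')$ be an independent copy of $(Y,U)$, and put $X=U-U'$. Then $\E X^2\ge2\nu$, $\E X^4\le12$, and $Y^2+Y'^2\ge(Y-Y')^2/2\ge X^2/2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\big(\E e^{-\lambda^2Y^2/2}\big)^2\le\E e^{-\lambda^2X^2/4}\le1-\tfrac12\nu\lambda^2+\tfrac38\lambda^4\le e^{-\nu\lambda^2/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimation}]
Since $\Phi_x(1)=I$, we have $C_x\rho\ge1$, and so $\Gamma\ge2$. Let $\lambda=\sqrt{C_1T_0/T}$, with $C_1$ a large constant depending on $\nu$. Then $\lambda^2T\ge n$, and $T\gtrsim T_0$ ensures $T\ge2$ and $\lambda^2\le\nu/2$. Rescale by setting
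\[
y_k=\frac{2C_u}{\sigma_\eta}\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad V=\sum_{k=0}^{T-1}y_ky_k^\top,\qquad S=\sum_{k=0}^{T-1}\frac{w_k}{\sigma_w}y_k^\top,\qquad\Xi=-\frac{\sigma_\eta}{2C_u\sigma_w}\Delta .
\]
It suffices to show that $\mathbb P(\|\Xi\|_2\ge\lambda)\le\delta$. The normal equations read $\Xi V=S$, so the top left and right singular vectors $a,q$ of $\Xi$ satisfy $a^\top Sq=\|\Xi\|_2\,q^\top Vq$. Thus $\|\Xi\|_2\ge\lambda$ implies that
\[
f(a,q):=a^\top Sq-\lambda\,q^\top Vq
\]
is nonnegative at some pair of unit vectors. We bound $f$ at a fixed pair and then pass to a net. Both steps use the closed-loop formula
\begin{equation}\label{eq:traj}
\begin{bmatrix}x_k\\u_k\end{bmatrix}=\Phi(k+1)x_0+\sum_{t=1}^k\Phi(t)(w_{k-t}+B_\star\eta_{k-t})+\begin{bmatrix}0\\ \eta_k\end{bmatrix}.
\end{equation}

\emph{A fixed pair.} Let $\mathcal F_k$ be generated by $w_0,\dots,w_{k-1}$ and $\eta_0,\dots,\eta_k$. Then $y_k$ is $\mathcal F_k$-measurable and $w_k$ is independent of $\mathcal F_k$. Write $q=(q_x,q_u)$ and $p=(q_x+\Phi_u(1)^\top q_u,\ q_u)$. For $k\ge1$, equation~\eqref{eq:traj} gives $q^\top y_k=m_k+c^\top\xi_k$, where $m_k$ is $\mathcal F_{k-1}$-measurable,
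\[
\xi_k=\Big(\frac{w_{k-1}}{\sigma_w},\frac{\eta_k}{\sigma_\eta}\Big),\qquad c=2C_u\diag\Big(\frac{\sigma_w}{\sigma_\eta}I,\,I\Big)p .
\]
Here $\xi_k$ is independent of $\mathcal F_{k-1}$, and $1=\|q\|_2\le(1+C_u)\|p\|_2\le\|c\|_2$. Conditioning one step at a time, Hoeffding's lemma and Lemma~\ref{lem:laplace} give, respectively,
\[
\E\,e^{\lambda a^\top Sq-\lambda^2q^\top Vq/2}\le1,\qquad\E\,e^{-\lambda^2q^\top Vq/2}\le e^{-\nu\lambda^2(T-1)/8}\le e^{-\nu\lambda^2T/16}.
\]
The product of the two integrands is $e^{\lambda f}$. By Cauchy--Schwarz, $\E e^{\lambda f/2}\le e^{-\nu\lambda^2T/32}$, and by Markov's inequality,
\begin{equation}\label{eq:chernoff}
\mathbb P\big(f(a,q)\ge-\nu\lambda T/32\big)\le e^{-\nu\lambda^2T/64}.
\end{equation}

\emph{A net.} The decay assumption gives $\|\PP\|_{\htwo}^2\le\rho^2C_K^2/(1-\rho^2)$. By~\eqref{eq:traj} and independence,
\[
\E\Tr V\le\frac{4C_u^2}{\sigma_\eta^2}\Big(\|\PP\|_{\htwo}^2\big(\|x_0\|_2^2+T\sigma_w^2+T\sigma_\eta^2\|B_\star\|_2^2\big)+Td\sigma_\eta^2\Big)\le4\Gamma T .
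\]
The summands of $S$ are martingale differences, so $\E\|S\|_F^2\le n\,\E\Tr V\le4\Gamma\lambda^2T^2$. Hence $L:=\|S\|_2+\lambda\|V\|_2$ has mean at most $6\Gamma\lambda T$, and $L\le12\Gamma\lambda T/\delta$ with probability at least $1-\delta/2$.

Take $h$-nets of the two unit spheres, with $h=\nu\delta/(768\Gamma)$. On the event just described, rounding $(a,q)$ to the nets changes $f$ by at most $2hL\le\nu\lambda T/32$. A union bound in~\eqref{eq:chernoff} now gives
\[
\mathbb P(\|\Xi\|_2\ge\lambda)\le\frac\delta2+\Big(\frac{2304\,\Gamma}{\nu\delta}\Big)^{2n+d}\Big(\frac\delta\Gamma\Big)^{\nu C_1(n+d)/64}.
\]
Because $\Gamma\ge2$, the right side is at most $\delta$ once $C_1$ is large enough in terms of $\nu$. This proves the theorem with $C_0=2\sqrt{C_1}$.
\end{proof}

\end{document}
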